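\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Saddle avoidance for the Busemann DC algorithm and quarter pinching on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the Busemann difference-of-convex (DC) algorithm avoids strict saddle points from almost every starting point. The answer depends on the curvature. We prove avoidance on every symmetric Hadamard manifold, and on every Hadamard manifold with bounded curvature derivative and sectional curvature $-b^2\le K\le-1$, where $b<2$. This quarter-pinching constant is sharp. For every $b>2$ and every dimension $n\ge3$, we exhibit a homogeneous manifold with $-b^2\le K\le -1$ on which the algorithm converges to a nondegenerate saddle point from a nonempty open set of starting points. The DC components are strongly convex and $C^2$, and they are $C^\infty$ for values of $b$ arbitrarily close to $2$. Both results rest on viewing the iteration map as a holonomy of the weak stable foliation of the geodesic flow.
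\end{abstract}

\section{Introduction}

A Hadamard manifold usually has no nonconstant affine functions, and Busemann functions have become a common substitute for them in optimization. They serve as dual variables in \cite{Hirai}, they define subgradients and a stronger notion of convexity in \cite{CK,GLLN}, and they drive a projection-proximal method in \cite{DFLU}. Ferreira, Gon\c{c}alves, Louzeiro, N\'emeth and Zhu \cite{FGLNZ} used them to modify the Riemannian difference-of-convex (DC) algorithm of \cite{BFSS}. The resulting Busemann DC algorithm (B-DCA) has convex subproblems, and they showed that its cluster points are critical on every Hadamard manifold.

A critical point of a DC function may be a saddle, so one would like to know that a random start does not lead there. Lee et al.\ \cite{Lee} proved such a guarantee for gradient descent, the proximal point method and mirror descent, and a gradient method for Euclidean DC programs is treated in \cite{KW}. Mu\c{s}at and Boumal \cite{MB} proved it for gradient descent and the proximal point method, with suitable step sizes, on all Hadamard manifolds; see also \cite{MB2}. Familiar failures come from an iteration map that collapses an open set \cite[Remark~6]{MB}, or from an objective that is not $C^2$ \cite[Section~1.1]{DD}. The B-DCA is not covered by these results. Each of its steps passes through the boundary at infinity, so smooth data need not give a smooth iteration map. To our knowledge, its behavior near saddle points has not been studied.

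In this paper, we show that saddle avoidance for the B-DCA has a curvature threshold. In dimension $n$, the starting points that lead to strict saddles form a set of Hausdorff dimension at most $n-1$ if the manifold is symmetric, or if it is strictly quarter-pinched with bounded curvature derivative (Theorem~\ref{th:avoid}). This covers both manifolds used in the experiments of \cite{FGLNZ}. Our main result, Theorem~\ref{th:trap}, is that avoidance fails under every pinching weaker than $1/4$. The objective in that theorem is any smooth function whose Hessian at the saddle satisfies an open condition; only its DC decomposition is chosen. The iteration map is a bijection, and the attracted open set can be taken inside any neighborhood of the saddle.

The constant $1/4$ comes from hyperbolic dynamics. Following work of Hopf on surfaces, Hirsch and Pugh \cite{HP} proved that the horospherical foliations of a closed negatively curved manifold are $C^1$ in dimension two or under strict quarter pinching. Invariant foliations of Anosov systems are often not Lipschitz \cite{HW}. Our regularity estimate is a version of these classical arguments. What we add is their relevance to the B-DCA, and a construction that turns the loss of Lipschitz regularity into an open basin of attraction.

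Section~\ref{sec:basic} collects background material. Section~\ref{sec:transport} studies the transport of tangent vectors defined by Busemann functions. Section~\ref{sec:dca} contains the results on the algorithm, and Section~\ref{sec:concl} states what remains undecided. Two computations are deferred to the Appendix.

\subsection{Notation}
We write $\M$ for a smooth Hadamard manifold of dimension $n$, with distance $d$, norm $\|\cdot\|$, sectional curvature $K$ and curvature tensor $\mathcal R$. In a global chart $\M\cong\R^n$, the Euclidean norm is $|\cdot|$, and $Df$ and $D^2f$ are the arrays of first and second partial derivatives of $f$. A tangent vector $v$ is represented in the chart by the covector $\langle v,\cdot\rangle\in\R^n$, so that $\grad f$ is represented by $Df$. The identity matrix is ${\rm I}$. We write $s\asymp t$ if $s=O(t)$ and $t=O(s)$.

\section{Basic results on Busemann functions and stable sets}\label{sec:basic}

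In this section, we record the standard facts used below. The Busemann function of a vector $v\in T_q\M$ is
\[
B_{q,v}(p):=\lim_{t\to+\infty}\big(d(p,\exp_q(tv))-t\|v\|\big).
\]
Two unit-speed rays are \emph{asymptotic} if they remain at bounded distance. For the next lemma, see \cite[Chapter~II.8]{BH} and \cite[Proposition~3.1 and its proof]{HI}.

\begin{lemma}\label{le:bus}
Let $v\in T_q\M$ be a unit vector. Then $B_{q,v}$ is convex and $C^2$, and $-\grad B_{q,v}(p)$ is the initial velocity of the unique unit-speed ray from $p$ asymptotic to $t\mapsto\exp_q(tv)$. Busemann functions of asymptotic rays differ by a constant. Moreover,
\[
\Hess B_{q,v}(q)=\lim_{R\to+\infty}\Hess d\big(\cdot,\exp_q(Rv)\big)(q).
\]
\end{lemma}

A $C^1$ function $f\colon\M\to\R$ that is $\sigma$-strongly convex, with $\sigma>0$, has a unique minimizer $\bar p$, and
\begin{equation}\label{eq:sc}
\sigma\, d(p,\bar p)\le\|\grad f(p)\|,\qquad f(p)\ge f(\bar p)+\tfrac\sigma2d^2(p,\bar p),\qquad\forall p\in\M.
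\end{equation}

\begin{definition}
The \emph{index} of a critical point of a $C^2$ function is the number of negative eigenvalues of its Hessian. A \emph{strict saddle} is a critical point of positive index. An algorithm \emph{avoids strict saddles} if the starting points from which it converges to a strict saddle form a set of measure zero.
\end{definition}

A map $T\colon\R^n\to\R^n$ has \emph{strict derivative} $L$ at $p^*$ if $T(p)-T(p')=L(p-p')+o(|p-p'|)$ as $p,p'\to p^*$. The following lemma combines the cone argument behind the center-stable manifold theorem \cite{Shub} with the covering argument of \cite{Lee,PP}. We give the proof because our maps need not be $C^1$.

\begin{lemma}\label{le:stable}
Let $T\colon\R^n\to\R^n$ be a bijection with locally Lipschitz inverse, and let $1\le j\le n$. Let $Z$ be a set of fixed points at each of which $T$ has a diagonalizable strict derivative with positive eigenvalues, at least $j$ of them greater than $1$. Then the points whose orbits converge to a point of $Z$ form a set of Hausdorff dimension at most $n-j$.
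\end{lemma}

\begin{proof}
Fix $p^*\in Z$, with strict derivative $L$, and use the maximum norm in an eigenbasis of $L$. Write $\Delta=\Delta^u+\Delta^c$, where $\Delta^u$ is the component belonging to the eigenvalues greater than $1$, and let $1+2\epsilon$ be the smallest of these eigenvalues. Choose a bounded open neighborhood $V$ of $p^*$ on which $T-L$ is $\epsilon$-Lipschitz. For distinct $p,p'\in V$, set $\Delta=p-p'$ and $\Delta_+=T(p)-T(p')$. If $|\Delta^u|\ge|\Delta^c|$, then
\[
|\Delta_+^u|\ge(1+\epsilon)|\Delta|\ge|\Delta_+^c|.
\]
By induction, the two orbits cannot both remain in $V$. Hence the projection $p\mapsto p^c$ is isometric on the set $W_V$ of points whose orbits remain in $V$, and $\dim W_V\le n-j$.

Countably many such neighborhoods $V_i$ cover $Z$. An orbit converging to a point of $Z$ starts in $\bigcup_{i,k}T^{-k}(W_{V_i})$. Locally Lipschitz maps and countable unions do not increase Hausdorff dimension, and the claim follows.
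\end{proof}

\section{The asymptotic transport on Hadamard manifolds}\label{sec:transport}

In this section, we study how the gradient of a Busemann function depends on the vector that defines it. For $v\in T_q\M$ and $p\in\M$, set
\[
\B_v:=\|v\|B_{q,v},\qquad A_pv:=-\grad\B_v(p),\qquad S(v):=\Hess\B_v(q).
\]
We call $A_pv$ the \emph{asymptotic transport} of $v$ to $p$. It is not linear in $v$. By Lemma~\ref{le:bus}, the function $\B_{A_pv}-\B_v$ is constant, and
\begin{equation}\label{eq:cocycle}
\|A_pv\|=\|v\|,\qquad A_qv=v,\qquad A_{p'}A_pv=A_{p'}v.
\end{equation}
In a global chart, $A(p,q,\omega)\in\R^n$ denotes the transport to $q$ of the vector represented by $\omega$ at $p$. The following condition involves only the manifold:
\begin{itemize}
\item[(L)] the map $v\mapsto S(v)$ is locally Lipschitz on $T\M$.
\end{itemize}

\begin{lemma}\label{le:ode}
Assume (L). There is a locally Lipschitz matrix function $\bar\Sigma$ such that
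\begin{equation}\label{eq:ode}
A(p,q,\omega)=\omega-\bar\Sigma(p,q,\omega)(q-p),
\end{equation}
and $\bar\Sigma(p,p,\omega)=D^2\B_v(p)$, where $v\in T_p\M$ is represented by $\omega$.
\end{lemma}

\begin{proof}
The matrix $\Sigma(p,\omega):=D^2\B_v(p)$ differs from the matrix of the bilinear form $S(v)$ by Christoffel terms, which are smooth in $(p,\omega)$. Thus $\Sigma$ is locally Lipschitz. Set $p_t=p+t(q-p)$ and $\omega_t=-D\B_v(p_t)$. Since $\B_{A_{p_t}v}-\B_v$ is constant,
\[
\dot\omega_t=-\Sigma(p_t,\omega_t)(q-p),\qquad\omega_0=\omega.
\]
By \eqref{eq:cocycle}, $\omega_t$ is bounded for $t\in[0,1]$ and bounded $(p,q,\omega)$. Gronwall's inequality then shows that $\omega_t$ is locally Lipschitz in $(p,q,\omega)$, uniformly in $t\in[0,1]$. Take $\bar\Sigma=\int_0^1\Sigma(p_t,\omega_t)\,dt$.
\end{proof}

\subsection{Examples with Lipschitz transport}

The next proposition gives two classes of manifolds satisfying (L). Item~(ii) is essentially due to \cite{HP}. Since we assume no compact quotient, a proof is given in the Appendix.

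\begin{proposition}\label{pr:L}
Condition (L) holds in each of the following cases:
\begin{itemize}
\item[(i)] $\M$ is a symmetric space;
\item[(ii)] $-b^2\le K\le-1$, the tensor $\nabla\mathcal R$ is bounded, and either $1\le b<2$ or $n=2$.
\end{itemize}
\end{proposition}

\begin{example}
On the positive definite matrices with the affine-invariant metric, let $V$ be a diagonal tangent vector at ${\rm I}$ with entries $\lambda_i$. Then $S(V)$ multiplies the $(i,j)$ entry of a symmetric matrix by $|\lambda_i-\lambda_j|/2$. Thus (L) holds, but $S$ is not differentiable at repeated eigenvalues.
\end{example}

\subsection{An example with non-Lipschitz transport}

Let $n\ge3$ and $b\ge1$. Write the points of $\R^n$ as $p=(w,z)$, with $w=(x,y)\in\R^{n-2}\times\R$ and $z\in\R$. Let $\M_b$ be $\R^n$ with the metric
\[
e^{-2z}|dx|^2+e^{-2bz}dy^2+dz^2.
\]
This is one of Heintze's homogeneous spaces \cite{Heintze}. The isometries $(x,y,z)\mapsto(e^sx+x_0,e^{bs}y+y_0,z+s)$ act transitively, so $\M_b$ is complete and $\nabla\mathcal R$ is bounded. The coordinate planes diagonalize the curvature operator, and their curvatures are $-1$, $-b$ and $-b^2$. Hence $\M_b$ is a Hadamard manifold with $-b^2\le K\le-1$.

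The velocity of a unit-speed geodesic is represented by $(\alpha,\beta,\dot z)$, where the \emph{momentum} $\zeta=(\alpha,\beta)\in\R^{n-2}\times\R$ is constant and
\begin{equation}\label{eq:geo}
\dot x=\alpha e^{2z},\qquad\dot y=\beta e^{2bz},\qquad\dot z^2=1-|\alpha|^2e^{2z}-\beta^2e^{2bz}.
\end{equation}
For $\zeta\ne0$, let $z_*(\zeta)$ be the value of $z$ at which the last expression vanishes. For $z\le z_*(\zeta)$, define
\[
G(z,\zeta):=\int_{-\infty}^z\frac{(\alpha e^{2s},\,\beta e^{2bs})}{\sqrt{1-|\alpha|^2e^{2s}-\beta^2e^{2bs}}}\,ds,\qquad F(\zeta):=2G(z_*(\zeta),\zeta).
\]
We also set $e_y:=(0,1)\in\R^{n-2}\times\R$ and $\Lambda_\rho(\alpha,\beta):=(\rho\alpha,\rho^b\beta)$ for $\rho>0$. The next lemma is proved in the Appendix.

\begin{lemma}\label{le:end}
The following statements hold on $\M_b$.
\begin{itemize}
\item[(i)] The unit-speed ray from $(w,z)$ with momentum $\zeta\neq0$ and $\dot z(0)>0$ is asymptotic to the vertical ray $t\mapsto(w+F(\zeta)-G(z,\zeta),-t)$.
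\item[(ii)] The map $F$ is $C^1$ near $e_y$ and satisfies $F(\Lambda_\rho\zeta)=\Lambda_\rho^{-1}F(\zeta)$. Moreover, $DF(e_y)=\Diag(J_b{\rm I},-2/b)$ for a constant $J_b>0$.
\end{itemize}
\end{lemma}

For $b>2$, we introduce the exponents
\begin{equation}\label{eq:exp}
\theta:=\frac2b\in(0,1),\qquad m:=\frac b{b-2}>1,\qquad\text{so that}\quad\theta m+1=m.
\end{equation}
We now show that, for almost vertical vectors, the transport is approximately a shear that is only $\theta$-H\"older.

\begin{proposition}\label{pr:shear}
Let $b>2$, $\lambda>0$ and $C\ge1$. Consider points $p,q\in\M_b$ and a covector $\omega=(\omega_x,\omega_y,\omega_z)$ at $p$ such that
\[
|p|,\ |q|,\ |\omega_z-\lambda|\le Cr,\qquad|\omega_x|\le Cr^m,\qquad C^{-1}r^m\le|\omega_y|\le Cr^m.
\]
Then, as $r\downarrow0$ and uniformly in these data,
\begin{equation}\label{eq:shear}
A(p,q,\omega)=\omega+\Big(\frac{\lambda^{1-\theta}}{J_b}\,|\omega_y|^\theta(x_p-x_q),\ 0,\ 0\Big)+o(r^m).
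\end{equation}
\end{proposition}

\begin{proof}
Using the isometry $y\mapsto-y$, assume that $\omega_y>0$. The Riemannian norm of $\omega$ is $\ell=\omega_z+O(r^{2m})=\lambda+O(r)$. Set $\rho=(\omega_y/\ell)^{1/b}$, so that $\rho^b\asymp r^m$ and $\rho^{b-2}\asymp r$. The unit-speed ray defined by $\omega$ has momentum $\Lambda_\rho\xi_0$, where
\[
\xi_0=\big(\omega_x/(\ell\rho),\,1\big)=e_y+O(\rho^{b-1}).
\]
By Lemma~\ref{le:end}, the initially ascending ray from $q$ with momentum $\Lambda_\rho\xi$ is asymptotic to it whenever
\begin{equation}\label{eq:match}
F(\xi)=F(\xi_0)+\Lambda_\rho\big(w_p-w_q+G(z_q,\Lambda_\rho\xi)-G(z_p,\Lambda_\rho\xi_0)\big).
\end{equation}
Set $\xi_1:=\xi_0+(\rho(x_p-x_q)/J_b,\,0)$. Since $\rho r\asymp\rho^{b-1}$, we have $\xi_1=e_y+O(\rho^{b-1})$. For $|\xi-\xi_1|\le\rho^{b-1}$, both momenta in \eqref{eq:match} are $O(\rho^b)$, and so are both values of $G$. Hence the right-hand side of \eqref{eq:match} equals
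\[
F(\xi_0)+\big(\rho(x_p-x_q),\,0\big)+o(\rho^{b-1}).
\]
By Lemma~\ref{le:end}(ii), $F$ has a $C^1$ local inverse near $F(e_y)$, and this inverse sends the last expression to $\xi_1+o(\rho^{b-1})$. For small $r$, Brouwer's theorem on the ball $|\xi-\xi_1|\le\rho^{b-1}$ therefore gives a solution $\xi=\xi_1+o(\rho^{b-1})$ of \eqref{eq:match}.

The asymptotic ray from $q$ is unique, so the $w$-part of $A(p,q,\omega)$ is
\[
\ell\Lambda_\rho\xi=\big(\omega_x+\ell\rho^2(x_p-x_q)/J_b,\ \omega_y\big)+o(\rho^b).
\]
Here $\ell\rho^2=\ell^{1-\theta}\omega_y^\theta$, and replacing $\ell$ by $\lambda$ changes the result by $O(r^{m+1})$. The $z$-part is positive and the norm is $\ell$, so the $z$-part equals $\ell+O(r^{2m})=\omega_z+o(r^m)$.
\end{proof}

\section{The Busemann DC algorithm and strict saddle points}\label{sec:dca}

In this section, we consider the minimization of $\phi:=g-h$ on $\M$ under the following hypothesis:
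\begin{itemize}
\item[(H)] $g,h\colon\M\to\R$ are $C^2$ and $\sigma$-strongly convex, with $\sigma>0$.
\end{itemize}
In this setting, the B-DCA of \cite{FGLNZ} is the iteration
\begin{equation}\label{eq:bdca}
p_{k+1}=T(p_k),\qquad T(p):=\argmin_{q\in\M}\big(g(q)+\B_{\grad h(p)}(q)\big).
\end{equation}
We first list the properties of $T$ that hold on every Hadamard manifold.

\begin{proposition}\label{pr:T}
Assume (H). We have $q=T(p)$ if and only if
\begin{equation}\label{eq:hol}
\grad g(q)=A_q\grad h(p).
\end{equation}
The map $T$ is a bijection, its inverse is the map \eqref{eq:bdca} with $g$ and $h$ exchanged, and its fixed points are the critical points of $\phi$. Moreover, if $q=T(p)$ and $q'=T(p')$, then
\begin{gather}
\sigma\,d(p,q)\le\|\grad\phi(p)\|,\qquad\phi(q)\le\phi(p)-\sigma\,d^2(p,q),\label{eq:step}\\
\sigma\,d(q,q')\le\|A_q\grad h(p)-A_q\grad h(p')\|.\label{eq:lip}
\end{gather}
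\end{proposition}

\begin{proof}
Equation \eqref{eq:hol} is the optimality condition of the strongly convex problem \eqref{eq:bdca}. By \eqref{eq:cocycle}, it is equivalent to $\grad h(p)=A_p\grad g(q)$, and for $q=p$ it reads $\grad\phi(p)=0$. This proves the statements about $T^{-1}$ and the fixed points.

Set $v=\grad h(p)$. Then $q$ minimizes $g+\B_v$ and $p$ minimizes $h+\B_v$. The first inequality of \eqref{eq:sc}, applied to $g+\B_v$ at $p$, gives the first part of \eqref{eq:step}. Adding the second inequality of \eqref{eq:sc} for these two functions gives the second part. Finally, \eqref{eq:lip} is \eqref{eq:sc} for $g+\B_{\grad h(p')}$ at $q$.
\end{proof}

\begin{remark}
For $v\ne0$, the set $\{A_pv:p\in\M\}$ is the weak stable leaf of $v$ for the geodesic flow. By \eqref{eq:hol}, $T$ is the holonomy along these leaves from the graph of $\grad h$ to the graph of $\grad g$. In terms of Hirai's asymptotic gradient \cite[Lemma~2.19]{Hirai}, this reads $T=(\nabla^\infty g)^{-1}\circ\nabla^\infty h$.
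\end{remark}

\subsection{Saddle avoidance}

We now prove the positive result. No global Lipschitz bound on the gradients is needed, and the saddles may be degenerate or nonisolated.

\begin{theorem}\label{th:avoid}
Assume (H) and (L); in particular, $\M$ may be any manifold in Proposition~\ref{pr:L}. For $1\le j\le n$, the starting points from which the B-DCA converges to a critical point of index at least $j$ form a set of Hausdorff dimension at most $n-j$. Consequently, the B-DCA avoids strict saddles.
\end{theorem}

\begin{proof}
By \eqref{eq:step}, $T$ is locally bounded, so \eqref{eq:lip} and Lemma~\ref{le:ode} show that it is locally Lipschitz. Exchanging $g$ and $h$, the same holds for $T^{-1}$. In a global chart, \eqref{eq:hol} and \eqref{eq:ode} give
\begin{equation}\label{eq:coord}
Dg(q)+\bar\Sigma\big(p,q,Dh(p)\big)(q-p)=Dh(p),\qquad q=T(p).
\end{equation}
Let $p^*$ be a critical point of $\phi$, let $v=\grad g(p^*)=\grad h(p^*)$, and set
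\[
P_g:=D^2(g+\B_v)(p^*),\qquad P_h:=D^2(h+\B_v)(p^*).
\]
These are Hessians of strongly convex functions at their minimizer, so they are positive definite.

Subtract the equations \eqref{eq:coord} for two points $p,p'\to p^*$, with images $q,q'$. The two values of $\bar\Sigma$ tend to $D^2\B_v(p^*)$. Their difference is $O(|p-p'|)$, and it multiplies the vector $q'-p'$, which tends to zero. Since $Dg$ and $Dh$ are $C^1$, we obtain
\[
P_g(q-q')=P_h(p-p')+o(|p-p'|).
\]
Thus $T$ has the strict derivative
\begin{equation}\label{eq:L}
L=P_g^{-1}P_h={\rm I}-P_g^{-1}D^2\phi(p^*)
\end{equation}
at $p^*$. This matrix is similar to $P_g^{-1/2}P_hP_g^{-1/2}$, so it is diagonalizable with positive eigenvalues. By Sylvester's law of inertia, the number of its eigenvalues greater than $1$ is the index of $p^*$. Lemma~\ref{le:stable} completes the proof.
\end{proof}

For analytic objectives, we also obtain convergence of the whole sequence.

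\begin{corollary}\label{cor:analytic}
Let $\M$ be symmetric, assume (H), and let $\phi$ be real analytic with bounded sublevel sets. Then every B-DCA sequence converges to a critical point. For almost every starting point, $\Hess\phi$ is positive semidefinite at the limit.
\end{corollary}

\begin{proof}
Use normal coordinates, which form an analytic global chart. The sequence is bounded by \eqref{eq:step}, and \eqref{eq:coord} gives $|D\phi(p_k)|=O(|p_{k+1}-p_k|)$. Hence, by \eqref{eq:step}, there is $\delta>0$ with
\[
\phi(p_k)-\phi(p_{k+1})\ge\delta\,|D\phi(p_k)|\,|p_{k+1}-p_k|,
\]
and $\phi(p_{k+1})=\phi(p_k)$ implies $p_{k+1}=p_k$. For analytic $\phi$, a bounded sequence with these two properties converges \cite[Theorem~3.2]{AMA}. The limit is a fixed point of the continuous map $T$, and Theorem~\ref{th:avoid} applies.
\end{proof}

The corollary covers the contrastive objective $\sum_i\lambda_i^+d^2(\cdot,X_i)-\sum_j\lambda_j^-d^2(\cdot,Y_j)$ on positive definite matrices considered in \cite{FGLNZ}, whenever the positive weights satisfy $\sum_i\lambda_i^+>\sum_j\lambda_j^-$.

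\subsection{Convergence to a saddle from an open set}

We turn to the manifolds $\M_b$ with $b>2$. By \eqref{eq:exp}, the shear in \eqref{eq:shear} can have the same order $r^m$ as $(\omega_x,\omega_y)$ itself. We will use it to cancel the unstable direction of a saddle. The linear algebra needed for this is contained in the next lemma.

\begin{lemma}\label{le:lin}
Let $Q$ be an invertible symmetric matrix with exactly one negative eigenvalue, let $a,a'$ be nonzero vectors, and let $\delta>0$. There are a number $\kappa\ne0$ and a positive definite matrix $H$ such that $H+Q$ is positive definite and $H(H+Q)^{-1}({\rm I}+\kappa\,a\,a'^{T})$ has spectral radius less than $\delta$.
\end{lemma}

\begin{proof}
The vectors $\nu$ for which $Q+\nu\nu^T$ is positive definite form a nonempty open set. Choose one with $\nu^Ta'\ne0$ and $\nu^TQ^{-1}a\ne0$, and set $\tilde\nu=(Q+\nu\nu^T)^{-1}\nu$. Then $\tilde\nu^T\nu>0$. Since $Q\tilde\nu=(1-\nu^T\tilde\nu)\nu$, the vector $\tilde\nu$ is a nonzero multiple of $Q^{-1}\nu$, so $\tilde\nu^Ta\ne0$.

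For $H=\nu\nu^T$, the matrix in the statement is $\nu\tilde\nu^T({\rm I}+\kappa\,a\,a'^T)$. It has rank at most one and trace $\tilde\nu^T\nu+\kappa(\tilde\nu^Ta)(\nu^Ta')$. Choose $\kappa\ne0$ so that this trace vanishes. The matrix is then nilpotent. By continuity of the spectral radius, $H=\nu\nu^T+\epsilon{\rm I}$ works for small $\epsilon>0$.
\end{proof}

We can now state the main result. Since $\M_b$ is homogeneous, we place the saddle at the origin. Let $e_z$ be the last coordinate vector of $\R^n$.

\begin{theorem}\label{th:trap}
Let $n\ge3$ and $b>2$. Let $\phi\colon\M_b\to\R$ be a $C^\infty$ function with a nondegenerate critical point of index one at the origin. Suppose that $\tau=(\tau_x,\tau_y,\tau_z):=D^2\phi(0)^{-1}e_z$ satisfies
\begin{equation}\label{eq:open}
\tau_z>0,\qquad\tau_x\ne0.
\end{equation}
Then there is a decomposition $\phi=g-h$ satisfying (H) with the following property: every neighborhood of the origin contains a nonempty open set $\mathcal C$ such that $T(\mathcal C)\subset\mathcal C$ and the B-DCA converges to the origin from every point of $\mathcal C$. If $b=4j/(2j-1)$ for a positive integer $j$, then $g$ and $h$ can be taken $C^\infty$.
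\end{theorem}

\begin{proof}
\emph{Step 1: adapted coordinates.} The hyperplane $\{z=0\}$ is orthogonal to $\tau$ for the form $D^2\phi(0)$, and $\tau^TD^2\phi(0)\tau=\tau_z>0$. Hence $Q:=\partial_w^2\phi(0)$ is invertible and has exactly one negative eigenvalue. Near the origin, the equation $\partial_w\phi=0$ defines a smooth curve $w=\bar w(z)$, with $\bar w(0)=0$ and $(\bar w'(0),1)=\tau/\tau_z$. Set
\[
u:=w-\bar w(z),\qquad c:=1/\tau_z,\qquad a:=(\tau_x/\tau_z,\,0)\in\R^{n-1}\setminus\{0\}.
\]
In the coordinates $(u,z)$, the Hessian of $\phi$ at the origin is $\Diag(Q,c)$. The partial derivatives $\partial_w,\partial_z$ always refer to the original coordinates, and they satisfy
\begin{equation}\label{eq:dphi}
\partial_w\phi(p)=Qu+O(|u|\,|p|),\qquad\partial_z\phi(p)=cz+O(|u|+z^2).
\end{equation}

\emph{Step 2: the decomposition.} Take $H$ and $\kappa$ from Lemma~\ref{le:lin}, with $a'=e_y$ and $\delta=2^{-m}$, and set $N:=H(H+Q)^{-1}$. Near the origin, define
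\begin{equation}\label{eq:h}
h:=\lambda z+\frac c2z^2+\frac12u^THu+(z^2+|u|^2)^{m/2}\,\eta^Tu,\qquad g:=h+\phi,
\end{equation}
where $\lambda>0$ and $\eta\in\R^{n-1}$ are to be chosen. The last term of $h$ is smooth away from the origin and positively homogeneous of degree $m+1>2$ in $(u,z)$. It is therefore $C^2$, with vanishing first and second derivatives at the origin. If $b=4j/(2j-1)$, then $m=2j$ and this term is $C^\infty$.

For $\lambda=0$, the origin is a critical point of $h$ and $g$, with Hessians $\Diag(H,c)$ and $\Diag(H+Q,2c)$ in the coordinates $(u,z)$. Fix $\lambda>0$ so small that both Riemannian Hessians at the origin remain positive definite. This choice does not depend on $\eta$.

Next, set $\mu:=\lambda^{1-\theta}/(2J_b)$ and define, for $W=(W_x,W_y)\in\R^{n-1}$,
\[
\Psi(W):=2^mN\big(W+\mu|W_y|^\theta a\big)+({\rm I}-N)\eta.
\]
Since $0<\theta<1$, the derivative of $t\mapsto\mu|t|^\theta$ takes every nonzero value. Choose $t^*\neq0$ at which it equals $\kappa$, and set $W^*=t^*e_y$. The matrix ${\rm I}-N=Q(H+Q)^{-1}$ is invertible, so we can choose $\eta$ with $\Psi(W^*)=W^*$. The derivative
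\[
D\Psi(W^*)=2^mN({\rm I}+\kappa\,a\,e_y^T)
\]
has spectral radius less than $1$. In a suitable norm, there is therefore a closed ball $\mathcal D$ centered at $W^*$ such that
\begin{equation}\label{eq:ball}
\mathcal D\cap\{W_y=0\}=\varnothing,\qquad\Psi(\mathcal D)\subset{\rm int}\,\mathcal D.
\end{equation}

It remains to extend $h$ to $\M_b$. Choose $\epsilon,\sigma>0$ such that both Riemannian Hessians are at least $\sigma$ on the closed geodesic ball of radius $2\epsilon$ about the origin. Multiply $h$ by a smooth cutoff equal to $1$ on this ball. Then add $\chi(d^2(\cdot,0))$, where $\chi$ is smooth, convex, nondecreasing and zero on $(-\infty,\epsilon^2]$, and keep $g=h+\phi$. The Hessian of the added term is at least $2\chi'(d^2(\cdot,0))$. If $\chi'$ is sufficiently large on $[4\epsilon^2,+\infty)$, with sufficiently fast growth, then (H) holds on all of $\M_b$. Formula \eqref{eq:h} is unchanged near the origin.

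\emph{Step 3: an invariant cusp.} For $p$ near the origin with $z>0$, set $W(p):=z^{-m}Hu+\eta$. For small $r_0>0$, the set
\[
\mathcal C:=\{p:\ 0<z<r_0,\ W(p)\in{\rm int}\,\mathcal D\}
\]
is open and nonempty. Let $p\in\mathcal C$ and write $r=z$ and $W=W(p)$. All estimates below are uniform in $p$ as $r\downarrow0$. We have $u=O(r^m)$ and $|p|=O(r)$, so \eqref{eq:h} gives
\[
\partial_wh(p)=r^mW+o(r^m),\qquad\partial_zh(p)=\lambda+cr+o(r).
\]
Let $q=T(p)$ have adapted coordinates $(u_+,z_+)$. By \eqref{eq:step}, $|q|=O(r)$. In view of \eqref{eq:ball}, Proposition~\ref{pr:shear} applies to $\omega=Dh(p)$. Together with \eqref{eq:hol}, it yields
\begin{align}
\partial_wg(q)&=r^mW+2\mu\,r^{m-1}|W_y|^\theta\,(x_p-x_q,\,0)+o(r^m),\label{eq:hor}\\
\partial_zg(q)&=\lambda+cr+o(r).\label{eq:ver}
\end{align}
On the other hand, \eqref{eq:dphi} and \eqref{eq:h} give
\[
\partial_wg(q)=(H+Q)u_++O(r|u_+|+r^m),\qquad\partial_zg(q)=\lambda+2cz_++O(|u_+|)+o(r).
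\]
The right-hand side of \eqref{eq:hor} is $O(r^m)$, so $u_+=O(r^m)$. Then \eqref{eq:ver} gives
\begin{equation}\label{eq:z}
z_+=\frac r2+o(r),\qquad\text{and hence}\qquad(x_p-x_q,\,0)=\frac r2\,a+o(r).
\end{equation}
These estimates sharpen the expansion of $\partial_wg(q)$ to $(H+Q)u_++z_+^m\eta+o(r^m)$. Thus \eqref{eq:hor} becomes
\[
(H+Q)u_++z_+^m\eta=r^m\big(W+\mu|W_y|^\theta a\big)+o(r^m).
\]
Multiplying by $z_+^{-m}N$ and adding $({\rm I}-N)\eta$, we arrive at
\[
W(T(p))=\Psi(W(p))+o(1).
\]
By \eqref{eq:ball} and \eqref{eq:z}, for all sufficiently small $r_0$ we have $T(\mathcal C)\subset\mathcal C$ and $z_+\le2z/3$ on $\mathcal C$. Since $|p|=O(z)$ on $\mathcal C$, every orbit in $\mathcal C$ converges to the origin, and $\mathcal C$ shrinks to the origin as $r_0\downarrow0$.
\end{proof}

\begin{example}\label{ex:phi}
Let $e_1$ be the first coordinate vector of $\R^{n-2}$, and let
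\[
\phi(x,y,z)=|x-ze_1|^2+z^2-y^2+y^4.
\]
This function is coercive. Its critical points are the two global minimizers $(0,\pm1/\sqrt2,0)$ and a nondegenerate saddle of index one at the origin. There $\tau=\frac12(e_1,0,1)$, so \eqref{eq:open} holds and Theorem~\ref{th:trap} applies for every $b>2$.
\end{example}

Combining the two theorems locates the threshold.

\begin{corollary}\label{cor:sharp}
Let $n\ge3$ and $b\geq 1$. Consider the assertion that the B-DCA avoids strict saddles for all $C^\infty$ pairs $g,h$ satisfying (H), on every $n$-dimensional Hadamard manifold with $-b^2\le K\le-1$ and bounded $\nabla\mathcal R$. This assertion is true for $b<2$ and false for $b>2$. For $n=2$, it is true for every $b$.
\end{corollary}

\begin{proof}
The positive statements follow from Theorem~\ref{th:avoid}. If $b>2$, choose $j$ with $b':=4j/(2j-1)\le b$, and apply Theorem~\ref{th:trap} to Example~\ref{ex:phi} on $\M_{b'}$.
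\end{proof}

\subsection{Comparison with the truncated algorithm}

For $v\in T_p\M$, the function $\B_v$ is the pointwise limit of $\big(d^2(\cdot,\exp_p(tv))-t^2\|v\|^2\big)/(2t)$ as $t\to+\infty$; see \cite[Proposition~13]{FGLNZ}. Keeping $t$ finite in \eqref{eq:bdca} gives the proximal DC algorithm of Souza and Oliveira \cite{SO}, with iteration map
\[
T_t(p):=\argmin_{q\in\M}\Big(g(q)+\frac1{2t}d^2\big(q,\exp_p(t\grad h(p))\big)\Big).
\]
The standard argument of \cite{Lee,MB} applies to this map. So the failure in Theorem~\ref{th:trap} appears only in the limit $t=+\infty$.

\begin{proposition}
Assume (H). On every Hadamard manifold and for every $t>0$, the iteration $p_{k+1}=T_t(p_k)$ avoids strict saddles.
\end{proposition}

\begin{proof}
For $f\in\{g,h\}$, set $E_f(p)=\exp_p(t\grad f(p))$. Then $E_f(p)=\bar q$ if and only if $p$ minimizes $f+d^2(\cdot,\bar q)/(2t)$. Thus $E_f$ is a $C^1$ bijection, and its inverse is $C^1$ by the implicit function theorem. Hence $T_t=E_g^{-1}\circ E_h$ is a $C^1$ diffeomorphism. At a critical point $p^*$, let $\bar q=E_g(p^*)=E_h(p^*)$. Differentiating the two optimality conditions gives \eqref{eq:L}, with $\B_v$ replaced by $d^2(\cdot,\bar q)/(2t)$ in $P_g$ and $P_h$. Lemma~\ref{le:stable} applies as before.
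\end{proof}

\section{Conclusions}\label{sec:concl}

The descent and criticality properties of the B-DCA hold on all Hadamard manifolds, but saddle avoidance does not. It holds on symmetric spaces and, when the curvature derivative is bounded, under strict quarter pinching and on pinched negatively curved surfaces. It fails on homogeneous manifolds of every dimension $n\ge3$ whose pinching is arbitrarily close to $1/4$.

We have not decided the borderline case $b=2$ for nonsymmetric manifolds, nor whether the bound on $\nabla\mathcal R$ is needed for avoidance. In addition, the decomposition in Theorem~\ref{th:trap} is tuned to the objective, and we make no claim that a generic decomposition fails.

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{pr:L}]
(i) On a symmetric space, the operator $P(v):=-\mathcal R(\cdot,v)v$ is parallel along the geodesic defined by $v$. Solving the Jacobi equation and using Lemma~\ref{le:bus} gives $S(v)=P(v)^{1/2}$. In a local orthonormal frame, $P$ is a smooth positive semidefinite matrix function on $T\M$. The square root of such a function is locally Lipschitz \cite[Section~5.2]{SV}, as we now recall.

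Let a prime denote a coordinate derivative. A nonnegative $C^2$ function $f$ satisfies $|f'|\le C\sqrt f$ on compact sets, with $C$ depending only on local $C^2$ bounds. Let $e_i$ be orthonormal eigenvectors of $P+\epsilon{\rm I}$ at a given point, with eigenvalues $\mu_i^2$, $\mu_i>0$. Applying the bound to $f=(e_i\pm e_j)^TP(e_i\pm e_j)$ gives $|P'_{ij}|\le C(\mu_i+\mu_j)$. The derivative of $(P+\epsilon{\rm I})^{1/2}$ has entries $P'_{ij}/(\mu_i+\mu_j)$, so it is bounded independently of $\epsilon>0$. Let $\epsilon\downarrow0$.

(ii) Since $S$ is positively homogeneous of degree one, it suffices to work on the unit tangent bundle. Let $v(s)$ be a smooth curve there with unit speed in the Sasaki metric. Choose an orthonormal frame $E_i(s)$ of $v(s)^\perp$ with $\nabla_sE_i=-\langle E_i,\nabla_sv\rangle v$, and extend it by parallel transport along $\gamma_s(t)=\exp(tv(s))$.

The Jacobi field $J=\partial_s\gamma$ has $\|J\|,\|\nabla_tJ\|\le1$ at $t=0$. Since $K\ge-b^2$, it satisfies $\|J\|+\|\nabla_tJ\|\le Ce^{bt}$. From $\nabla_t\nabla_sE_i=\mathcal R(\dot\gamma,J)E_i$ we get $\|\nabla_sE_i\|\le Ce^{bt}$. As $\mathcal R$ and $\nabla\mathcal R$ are bounded, the matrix $P_{ij}(s,t):=-\langle\mathcal R(E_i,\dot\gamma)\dot\gamma,E_j\rangle$ satisfies
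\[
{\rm I}\preceq P\preceq b^2{\rm I},\qquad|\partial_sP|\le Ce^{bt}.
\]
Fix a unit vector $Y_0\in\R^{n-1}$ and $R\ge1$. Let $Y$ solve $\ddot Y=PY$ with $Y(0)=Y_0$ and $Y(R)=0$. The Hessian of $d(\cdot,\gamma_s(R))$ at $\gamma_s(0)$, evaluated on $Y_0$, is
\[
U_R(s)=-Y_0^T\dot Y(0)=\int_0^R\big(|\dot Y|^2+Y^TPY\big)\,dt.
\]
Since $Y$ minimizes this integral for its boundary values,
\[
U_R'(s)=\int_0^RY^T(\partial_sP)Y\,dt.
\]
On $[0,R)$ we have $\partial_t^2|Y|\ge|Y|$, so the maximum principle gives $|Y|\le e^{-t}$. If $b<2$, it follows that $|U_R'|\le C/(2-b)$.

Suppose instead that $n=2$, and take $Y_0=1$. Then $P=-K\circ\gamma$ and $|\partial_sP|\le C\|J\|$. Let $f$ solve $\ddot f=Pf$ with $f(0)=\dot f(0)=1$. Then $\|J\|\le1+f$, and $\dot f\ge f$ because $P\ge1$. Since $Y\ge0\ge\dot Y$ and the Wronskian is constant,
\[
fY\le\dot fY-f\dot Y=1+U_R\le1+b\coth b.
\]
Hence $|\partial_sP|\,Y^2\le Ce^{-t}$, and again $|U_R'|$ is bounded independently of $R$.

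In both cases, let $R\to+\infty$. By Lemma~\ref{le:bus}, the matrix of $S(v(s))$ in the frame $E_i(s)$ is Lipschitz, with a constant independent of the curve. Since $S(v)v=0$, $\|S(v)\|\le b$ and $\|\nabla_sE_i(s)\|\le1$, condition (L) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:end}]
(i) Along the ray, $\ddot z=-|\alpha|^2e^{2z}-b\beta^2e^{2bz}<0$. Thus $z$ increases to $z_*(\zeta)$ and then decreases to $-\infty$, at least linearly. By \eqref{eq:geo}, the coordinate $w$ changes by $G(z_*,\zeta)-G(z,\zeta)$ during the ascent and by $G(z_*,\zeta)$ during the descent. Its limit is therefore $(x_\infty,y_\infty)=w+F(\zeta)-G(z,\zeta)$. As $t\to+\infty$, we have $x-x_\infty=O(e^{2z})$, $y-y_\infty=O(e^{2bz})$ and $\dot z=-1+O(e^{2z})$. Hence the distance from the ray to the point $(x_\infty,y_\infty,z(t))$ is $O(e^{z})$, and $z(t)+t$ is bounded. This proves (i).

(ii) The scaling identity follows from the substitution $s\mapsto s-\ln\rho$. The function $z_*$ is smooth, and $z_*(e_y)=0$. With $\delta=|\alpha|^2e^{2z_*}\in[0,1]$, the substitution $s=z_*-t$ gives
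\[
F(\zeta)=2\int_0^\infty\frac{\big(\alpha e^{2z_*}e^{-2t},\ \beta e^{2bz_*}e^{-2bt}\big)}{\sqrt{\delta(1-e^{-2t})+(1-\delta)(1-e^{-2bt})}}\,dt.
\]
The radicand is at least $1-e^{-2t}$, and its derivative in $\delta$ is at most $(b-1)(1-e^{-2t})$ in absolute value. We may therefore differentiate under the integral, and $F$ is $C^1$ near $e_y$.

The $x$-part of $F$ is odd in $\alpha$ and its $y$-part is even, so $DF(e_y)$ is block diagonal. The first block is $J_b{\rm I}$, where
\[
J_b=2\int_0^\infty\frac{e^{-2t}}{\sqrt{1-e^{-2bt}}}\,dt>0.
\]
Finally, $F(0,\beta)=(0,2/(b\beta))$, which gives the last entry $-2/b$.
\end{proof}

\end{document}
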